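# Finite-Sum Optimization with Near-Optimal Complexity under a Single Shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods minimize an average of $n$ smooth convex functions with condition number $\kappa$ using $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ gradients, provided that a new component can be sampled at every step. We study the *single shuffle* model, in which the components are permuted once and every pass reads them in that order. For general convex components, it has been open whether the same complexity is attainable there. We show that it is, up to one logarithmic factor, which involves the dimension. Our algorithm, ReplaySVRG, uses a few passes in the fixed order to reconstruct the path that SVRG would have followed in a freshly drawn order. The same construction solves strongly monotone finite-sum equations with $\tilde O(n+\sqrt n\,\kappa)$ evaluations.

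## 1 Introduction

Many learning problems ask for the minimizer of an average of $n$ convex losses. Variance reduction [1, 2] makes stochastic gradient methods converge linearly on such problems. With acceleration, it needs $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ component gradients [3, 4]. Up to logarithmic terms, no randomized method does better, even if it chooses the components freely [5]. The saving over Nesterov's full-gradient method [6] can be as large as $\sqrt n$.

This saving relies on fresh samples, which are often unavailable. Shards on sequential storage, or clients visited on a fixed rota, can be put in random order once, but must then be read in that order again and again. After the first pass, the iterate is a function of the whole order. The next component is then no longer a random sample from the iterate's point of view, and the usual analyses fail.

Earlier results for this model fall into two groups. The first **covers general convex components but needs many passes**. Omitting the factor $\log(1/\varepsilon)$, Prox-DFinito [7] takes $O(\kappa)$ passes. Shuffled SVRG [8] takes $O(\kappa^{3/2})$ passes in general, $O(\kappa)$ when $n\gtrsim\kappa$, and $O(\kappa\sqrt{\kappa/n})$ for strongly convex components and large $n$. Once $\kappa\ge\sqrt n$, none of these bounds improves on the $O(\sqrt\kappa)$ passes of Nesterov's method.

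The second group **matches independent sampling but restricts the losses or relaxes the access**. Shamir [9] analyzed SVRG under a single shuffle for regularized least squares with $\kappa\lesssim n$, leaving general losses open. Lee et al. [10] use extra data sampled with replacement. Jin et al. [11] reuse one sequence of independent samples across subproblems. Such a sequence typically repeats indices once its length exceeds about $\sqrt n$, so it cannot be read off a permutation. A recent account [12] still records the gap between shuffled and independently sampled variance reduction.

We close this gap up to a logarithmic factor. Our contributions are the following.

- We show that logarithmically many passes in one fixed random order reproduce an epoch in an independent random order to high accuracy (Lemma 1).
- We obtain the complexity $\tilde O(n+\sqrt{n\kappa})$ under a single shuffle, for all $n$ and $\kappa$ and all smooth convex components (Theorem 2 and Corollary 1). No regularity of the Hessians is assumed.
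- We extend the method to monotone equations, which include convex-concave saddle-point problems (Theorem 3).

## 2 Problem Formulation

For $n\ge2$, we consider
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
under three assumptions.

**Assumption 1.** Smooth convex components: each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** Strong convexity: $f$ is $\mu$-strongly convex.

**Assumption 3.** Single shuffle: after the functions are fixed, a uniformly random permutation $\sigma$ is drawn. Every *pass* consists of $n$ *steps*. At step $t$ of a pass, the algorithm may evaluate $\nabla f_{\sigma(t)}$ at one point.

We write $\kappa=L/\mu$, denote the minimizer by $x^*$, and put $\mathcal E(x)=f(x)-f(x^*)$. The algorithm knows $L$, $\mu$, a point $x^{\rm in}$ and a bound $\Delta\ge\mathcal E(x^{\rm in})$. It may store vectors and use its own random numbers, but it cannot copy a component for later evaluation. We count every step, including those at which no gradient is requested.

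We use three standard facts [6, Theorem 2.1.5]. If $\phi$ is convex with an $L$-Lipschitz gradient, then
$$\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac L2\|y-x\|^2,\tag{1}$$
$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac1{2L}\|\nabla\phi(y)-\nabla\phi(x)\|^2,\tag{2}$$
$$\langle\nabla\phi(y)-\nabla\phi(x),y-x\rangle\ge\tfrac1L\|\nabla\phi(y)-\nabla\phi(x)\|^2.\tag{3}$$
By (3), the map $x\mapsto x-\eta\nabla\phi(x)$ is nonexpansive for $0\le\eta\le2/L$.

## 3 Algorithm Design

We first explain why the dimension should be expected to enter the bound, and then describe the algorithm.

### 3.1 Slowdown under a Fixed Order

The following example takes many copies of Nesterov's chain [6], each split into odd and even links as in [13].

**Example 1.** Fix $L>\mu$ and integers $1\le\ell\le n/2$ and $P\ge1$. Put $D=2P+1$ and $\chi=(\kappa-1)\ell/(2n)$. Let $\rho\in(0,1)$ solve $(1-\rho)^2/\rho=1/\chi$. For $u\in\mathbb R^D$, with the convention $u_0=1$, define the links
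$$\psi_k(u)=(u_k-u_{k-1})^2\quad(1\le k\le D),\qquad \psi_{D+1}(u)=(1-\rho)u_D^2 .$$
The variable $x$ has one block $x^A\in\mathbb R^D$ for each $\ell$-subset $A$ of $\{1,\dots,2\ell\}$. Every $f_i$ contains the term $\frac\mu2\|x\|^2$. For $i\le2\ell$ and each $A$, it also contains the terms $\frac{L-\mu}4\psi_k(x^A)$, for all odd $k$ if $i\in A$ and for all even $k$ otherwise. Links of equal parity use disjoint coordinates, so Assumptions 1 and 2 hold.

A *span method* starts at $0$ and keeps its queries and its output in the span of the gradients it has seen.

**Theorem 1.** *In Example 1, for every order $\sigma$, the output $\hat x$ of a span method after $P$ passes satisfies*
$$\mathcal E(\hat x)\ge 4^{-\ell}\chi^{-1}e^{-(4P+1)/\sqrt\chi}\,\mathcal E(0).$$

*Proof of Theorem 1.* On each block, $f$ equals $\frac\mu2\|u\|^2+\frac{\mu\chi}2\sum_k\psi_k(u)$. The gradient of this function vanishes at $u_k=\rho^k$, and its gap at $0$ is $\mu\chi\rho/2$. Hence $\mathcal E(0)\le4^\ell\mu\chi\rho/2$.

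Let $A$ consist of the $\ell$ members of $\{1,\dots,2\ell\}$ that come first in $\sigma$. While the queries in block $A$ are supported on the first $k$ coordinates, only link $k+1$ can produce a new coordinate. Each pass reads all odd links of this block before any even link, so it adds at most two coordinates. Thus $\hat x^A_D=0$, and $\mathcal E(\hat x)\ge\frac\mu2\rho^{2D}$. Finally, $\ln^2(1/\rho)\le(1-\rho)^2/\rho=1/\chi$. ∎

For $\chi\ge1$, reducing the gap by a factor $\varepsilon\le(4^\ell\chi)^{-2}$ therefore takes $\Omega(\sqrt{n\kappa\ell}\,\ln(1/\varepsilon))$ steps, in dimension at most $4^\ell(2P+1)$. So a span method cannot match independent sampling up to a constant factor in all dimensions.

### 3.2 Replaying a Fresh Order

Fix an integer $1\le m\le n/2$ and the step size $\eta=1/(17L)$. Let $w$ be an anchor point, let $v=\nabla f(w)$, and let $x_0$ be a starting point.

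Draw a uniformly random sequence of distinct components $b_1,\dots,b_m$, called the *targets*. If they could be read in this order, SVRG would follow the *reference path*
$$x_j=x_{j-1}-\eta\big[\nabla f_{b_j}(x_{j-1})-\nabla f_{b_j}(w)+v\big],\qquad j=1,\dots,m.\tag{4}$$
This path does not involve $\sigma$. We cannot run it directly, because $b_j$ is usually far away in the pass when $x_{j-1}$ becomes known.

Instead, **we take the target's gradient from the previous attempt and correct it by the change in the gradient of a proxy that is available now.** The proxies $c_1,\dots,c_m$ are the first $m$ components of the pass that are not targets. Attempt $q$, called a *sweep*, computes
$$y^q_j=y^q_{j-1}-\eta\Big[\nabla f_{b_j}(y^{q-1}_{j-1})+\nabla f_{c_j}(y^q_{j-1})-\nabla f_{c_j}(y^{q-1}_{j-1})-\nabla f_{b_j}(w)+v\Big].\tag{5}$$
Only $\nabla f_{c_j}(y^q_{j-1})$ is new. The other gradients are stored from earlier passes.

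> **Algorithm 1: Replay$(w,x_0)$**
>
> 1. Pick a uniformly random sequence of $m$ distinct positions of the pass. The components there are the targets, and they determine the proxies.
> 2. In one pass, evaluate all gradients at $w$. Store $v$ and the gradients of the targets and proxies. Set $y^0_j=w$ for $0\le j\le m$.
> 3. For $q=1,\dots,Q$:
>    - In one pass, compute (5) from $y^q_0=x_0$ as the proxies arrive.
>    - If $q<Q$, use one more pass to store $\nabla f_{b_j}(y^q_{j-1})$ as the targets arrive.
> 4. Return $\bar y=\frac1m\sum_{j=1}^m y^Q_j$ and $y^Q_m$.

A call takes $2Q$ passes and stores $O(m)$ vectors. Its output retains a small dependence on $\sigma$, which later calls could amplify. The outer loop masks this dependence with Gaussian noise.

> **Algorithm 2: ReplaySVRG**
>
> 1. Set $w\leftarrow x^{\rm in}$.
> 2. For each stage $s=0,\dots,S-1$, set $z\leftarrow w$ and run epochs $k=1,\dots,K$:
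>    - Set $\theta_k=2/(k+3)$ and $x_0=(1-\theta_k)w+\theta_kz$.
>    - Compute $(\bar y,y^Q_m)=\text{Replay}(w,x_0)$.
>    - Draw independent $\xi,\xi'\sim\mathcal N(0,\tau_s^2I_d)$.
>    - Set $w\leftarrow\bar y+\xi$ and $z\leftarrow z+(y^Q_m+\xi'-x_0)/\theta_k$.
> 3. Return $w$.

Several ingredients come from earlier work. Replacing a gradient that cannot be obtained by a stored one is the device of SAG [1] and, for unavailable clients, of FedLaAvg [14]. Update (5) has the form of the parareal iteration [15], with the proxy as the coarse solver. The momentum scheme follows MiG [16], a simplification of Katyusha [3]. Adding noise to an accurate output, so that the samples behind it can be reused, is due to Jin et al. [11]. The new point is that the sweeps converge geometrically although they all use the same proxies, and although a proxy need not resemble its target.

## 4 Convergence Analysis

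We analyze one epoch with deterministic inputs, and then combine the epochs.

### 4.1 Convergence of the Replay

For the reference path (4), define
$$\bar x=\frac1m\sum_{j=1}^m x_j,\qquad G_j=\mathbb E\|\nabla f_{b_j}(x_{j-1})-\nabla f_{b_j}(w)\|^2,\qquad G=\sum_{j=1}^mG_j .$$

**Lemma 1.** *Under Assumptions 1 and 3, for deterministic $w$ and $x_0$,*
$$\mathbb E\big[\|\bar y-\bar x\|^2+\|y^Q_m-x_m\|^2\big]\le64\,\eta^2\,4^{-Q}\,G,$$
*where the expectation is over $\sigma$ and the targets.*

*Proof of Lemma 1.* Given $\sigma$, the target sequence is uniform, so it is independent of $\sigma$. Given the targets, the other components therefore appear in uniformly random order. It follows that $(b_1,c_1,\dots,b_m,c_m)$ is a uniform sequence of $2m$ distinct indices.

Let $\mathcal F_j$ be generated by the first $j$ pairs. We use two properties.

- Given $\mathcal F_{j-1}$, the indices $b_j$ and $c_j$ have the same law.
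- The points $x_j$ and $y^q_j$ are $\mathcal F_j$-measurable *for every* $q$. This follows from (4) and (5) by induction on $j$.

Put $e^q_j=y^q_j-x_j$ and
$$\alpha^q_j(i)=\nabla f_i(y^q_{j-1})-\nabla f_i(x_{j-1}),\qquad V^q_j=\mathbb E\|\alpha^q_j(c_j)\|^2=\mathbb E\|\alpha^q_j(b_j)\|^2 .$$
For $q\ge1$ we have $e^q_0=0$, and subtracting (4) from (5) gives
$$e^q_j=e^q_{j-1}-\eta\,\alpha^q_j(c_j)-\eta\,\zeta^q_j,\qquad \zeta^q_j=\alpha^{q-1}_j(b_j)-\alpha^{q-1}_j(c_j).\tag{6}$$

The two properties imply $\mathbb E[\zeta^q_j\mid\mathcal F_{j-1}]=0$, and hence $\mathbb E\langle e^q_{j-1},\zeta^q_j\rangle=0$. Also $\mathbb E\|\zeta^q_j\|^2\le4V^{q-1}_j$. By (3) and $1/L=17\eta$,
$$\langle e^q_{j-1},\alpha^q_j(c_j)\rangle\ge17\eta\,\|\alpha^q_j(c_j)\|^2 .$$
Squaring (6) and using $\|\alpha+\zeta\|^2\le2\|\alpha\|^2+2\|\zeta\|^2$, we obtain
$$\mathbb E\|e^q_j\|^2\le\mathbb E\|e^q_{j-1}\|^2-32\eta^2V^q_j+8\eta^2V^{q-1}_j.\tag{7}$$

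Let $V^q=\sum_jV^q_j$. Summing (7) over all $j$ gives $V^q\le V^{q-1}/4$. Since $y^0_j=w$, we have $V^0=G$. Summing (7) up to any index $j$ then gives
$$\mathbb E\|e^Q_j\|^2\le8\eta^2V^{Q-1}\le32\eta^24^{-Q}G .$$
By convexity, the same bound holds for $\mathbb E\|\bar y-\bar x\|^2$. ∎

### 4.2 Convergence on General Convex Components

The *ideal run* is Algorithm 2 with the output of Replay replaced by the reference output $(\bar x,x_m)$ for the same targets. It serves only in the analysis. One of its epochs makes the following progress.

**Lemma 2.** *Let an ideal epoch start from deterministic $(w,z)$, with parameter $\theta\in(0,1/2]$ and noise level $\tau$. Its result $(w^+,z^+)$ satisfies*
$$\mathbb E\Big[\mathcal E(w^+)+\frac{\theta^2\|z^+-x^*\|^2}{2\eta m}\Big]+\frac{G}{20Lm}\le(1-\theta)\mathcal E(w)+\frac{\theta^2\|z-x^*\|^2}{2\eta m}+9Ld\tau^2 .$$

*Proof of Lemma 2.* See Appendix A. ∎

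To compare the two runs, number all epochs consecutively by $t$, and let $\tau_{(t)}$ be the noise level of epoch $t$. Let $Z_t$ be the squared distance between the output of Replay and the reference output, *both computed from the input of epoch $t$ in the ideal run*.

**Lemma 3.** *In the ideal run, the input of each epoch is independent of the pair consisting of $\sigma$ and that epoch's targets. The total variation distance between the laws of the real and ideal final outputs is at most*
$$\Big(\sum_t\frac{\mathbb EZ_t}{4\tau_{(t)}^2}\Big)^{1/2}.$$

*Proof of Lemma 3.* Record a run as $(\sigma,b^1,o^1,b^2,o^2,\dots)$, where $b^t$ is the target sequence of epoch $t$ and $o^t$ is its output after the noise is added. In both runs, $b^t$ is uniform given everything before it. In both runs, the input of epoch $t$ is the same function of $o^1,\dots,o^{t-1}$. In the ideal run, these outputs depend only on earlier targets and noise, which proves the first claim.

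Given everything before it, $o^t$ is Gaussian with covariance $\tau_{(t)}^2I$ in both runs, and only the means differ. By the chain rule, the Kullback–Leibler divergence between the records is
$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})=\sum_t\frac{\mathbb EZ_t}{2\tau_{(t)}^2},$$
with expectations under the ideal law. Pinsker's inequality completes the proof. ∎

The direction of the divergence matters: it lets us apply Lemma 1 only at inputs that are independent of $\sigma$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $0<\varepsilon\le\Delta$, $0<\delta<1$ and $1\le m\le n/2$. Run Algorithm 2 with*
$$K=\Big\lceil3+17\sqrt{\kappa/m}\Big\rceil,\qquad S=\Big\lceil\log_2\frac{2\Delta}{\varepsilon\delta}\Big\rceil,$$
$$Q=\Big\lceil\log_4\frac{20\,S\,d\,m\,K^3}{\delta^2}\Big\rceil,\qquad \tau_s^2=\frac{2^{-s}\Delta}{36LdK}.$$
*It makes $2QKS$ passes, and its output satisfies $\mathcal E(w)\le\varepsilon$ with probability at least $1-\delta$ over $\sigma$ and its own randomness.*

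*Proof of Theorem 2.* Put $\Delta_s=2^{-s}\Delta$ and $W=\theta_K^{-2}=(K+3)^2/4$. The choice of $K$ gives
$$9+68\kappa/m\le W\le K^2 .$$

We first show by induction that stage $s$ of the ideal run starts with $\mathbb E\,\mathcal E(w)\le\Delta_s$. This holds for $s=0$, so assume it for stage $s$. Let $(w_k,z_k)$ be the state after $k$ epochs of that stage, set $\theta_0=2/3$, and define
$$\Phi_k=\mathbb E\Big[\frac{\mathcal E(w_k)}{\theta_k^2}+\frac{\|z_k-x^*\|^2}{2\eta m}\Big].$$
Since $z_0=w_0$ and $\|w_0-x^*\|^2\le2\mathcal E(w_0)/\mu$,
$$\Phi_0\le\Big(\frac94+\frac{17\kappa}m\Big)\Delta_s\le\frac{W\Delta_s}4 .$$

Let $G^{(k)}$ be the value of $G$ at the input of epoch $k$. Apply Lemma 2 conditionally on that input and divide by $\theta_k^2$. Using $(1-\theta_k)\theta_k^{-2}\le\theta_{k-1}^{-2}$ and $4\le\theta_k^{-2}\le W$, we get
$$\Phi_k+\frac{\mathbb EG^{(k)}}{5Lm}\le\Phi_{k-1}+\frac{W\Delta_s}{4K}.$$
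Summing over $k$ yields
$$\mathbb E\,\mathcal E(w_K)\le\frac{\Delta_s}2,\qquad\sum_{k=1}^K\mathbb EG^{(k)}\le\frac52LmW\Delta_s.\tag{8}$$
This completes the induction. By Markov's inequality, the ideal output has a gap above $\varepsilon$ with probability at most $\Delta_S/\varepsilon\le\delta/2$.

By the first claim of Lemma 3, Lemma 1 applies conditionally on the input of each ideal epoch. With (8), stage $s$ contributes to $\sum_t\mathbb EZ_t/(4\tau_{(t)}^2)$ at most
$$\frac{16\eta^24^{-Q}}{\tau_s^2}\cdot\frac52LmW\Delta_s=\frac{1440}{289}\,4^{-Q}dmKW\le5\cdot4^{-Q}dmK^3 .$$
The sum over all $S$ stages is at most $\delta^2/4$. The real and ideal outputs are thus within total variation distance $\delta/2$, and the theorem follows. ∎

**Corollary 1.** *With $m=\min\{\lfloor n/2\rfloor,\lceil\kappa\rceil\}$, ReplaySVRG stores $O(\min\{n,\kappa\})$ vectors and takes*
$$O\Big(\big(n+\sqrt{n\kappa}\big)\,\log\frac{2\Delta}{\varepsilon\delta}\,\log\frac{d\kappa S}{\delta}\Big)$$
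*steps. If Assumption 2 is dropped and $f$ has a minimizer within a known distance $R$ of $x^{\rm in}$, then $\tilde O(n+\sqrt{nLR^2/\varepsilon})$ steps suffice.*

*Proof of Corollary 1.* This choice gives $K=O(1+\sqrt{\kappa/n})$ and $mK^3=O(\kappa^{3/2})$, which proves the first claim.

For the second, we may assume $\varepsilon\le LR^2/2$, since otherwise $x^{\rm in}$ is accurate enough. Add $\frac{\varepsilon}{2R^2}\|x-x^{\rm in}\|^2$ to every component. This raises the minimum by at most $\varepsilon/2$. Apply the first claim with accuracy $\varepsilon/2$, $\Delta=LR^2/2$ and $\kappa=1+LR^2/\varepsilon$. ∎

A single-shuffle algorithm is a special case of a randomized algorithm that chooses its components freely. The lower bounds of [5] hold for all such algorithms, in dimension polynomial in the problem parameters. Both bounds in Corollary 1 are therefore optimal up to logarithmic factors.

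## 5 Extension to Monotone Equations

The proof of Lemma 1 uses no function values, so the replay also applies to operators. We now seek the zero $x^*$ of $F=\frac1n\sum_iF_i$, and each step evaluates the current operator at one point. The following assumption replaces Assumptions 1 and 2.

**Assumption 4.** Each $F_i:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitz, and $F$ is $\mu$-strongly monotone. A bound $R\ge\|x^{\rm in}-x^*\|$ is known.

Put
$$m=\lfloor n/2\rfloor,\qquad\lambda=\frac L{\sqrt m},\qquad\eta=\frac1{16L\sqrt m},\qquad\gamma=\frac\mu{\lambda+\mu}.$$

> **Algorithm 3: ReplaySVRG for monotone equations**
>
> 1. Set $w\leftarrow x^{\rm in}$.
> 2. For $s=0,\dots,S-1$, set $a\leftarrow w$, define $T_i(x)=F_i(x)+\lambda(x-a)$, and repeat $K$ times:
>    - Run Replay$(w,w)$ with $T_i$ in place of $\nabla f_i$.
>    - Set $w\leftarrow y^Q_m+\xi$, where $\xi\sim\mathcal N(0,\tau_s^2I_d)$.
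> 3. Return $w$.

**Theorem 3.** *Let Assumptions 3 and 4 hold, with $0<\varepsilon\le R^2$ and $0<\delta<1$. Put $\rho_s=(1-\gamma/2)^sR$ and*
$$K=\Big\lceil16\ln\frac8{\gamma^2}\Big\rceil,\qquad S=\Big\lceil\frac1\gamma\ln\frac{2R^2}{\varepsilon\delta}\Big\rceil,$$
$$Q=\Big\lceil\log_{32}\frac{512\,dKS}{\gamma^2\delta^2}\Big\rceil,\qquad\tau_s^2=\frac{\gamma^2\rho_s^2}{128d}.$$
*Algorithm 3 takes $2nQKS=\tilde O(n+\sqrt n\,\kappa)$ steps, and its output satisfies $\|w-x^*\|^2\le\varepsilon$ with probability at least $1-\delta$.*

*Proof of Theorem 3.* See Appendix B. ∎

Up to logarithmic factors, this is the rate obtained with independent sampling in [17, 18]. The extragradient method with full passes takes $\tilde O(n\kappa)$ steps.

## 6 Conclusion

For smooth convex finite sums, one random permutation gives the optimal gradient complexity up to a logarithmic factor. The reason is that a fixed random order can reproduce an epoch in a fresh order so accurately that a small amount of noise hides which fixed order was used.

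Three questions remain open. Our overhead grows like $\log d$, whereas Example 1 forces only about $\sqrt{\log d}$, and only for span methods. The algorithm stores a table of gradients, as SAG does, and we do not know whether a few vectors suffice. Finally, the replay relies on nonexpansive steps, so it does not cover general non-convex components.

## Appendix A: Detailed Proof of Lemma 2

Define
$$h_i(x)=f_i(x)-f_i(w)-\langle\nabla f_i(w),x-w\rangle,\qquad h=\frac1n\sum_ih_i,\qquad g_j=\nabla h_{b_j}(x_{j-1}).$$
Then $x_j=x_{j-1}-\eta(g_j+v)$ and $G_j=\mathbb E\|g_j\|^2$. Both $h_i$ and $\nabla h_i$ vanish at $w$.

### A.1 Bias of Sampling without Replacement

We use the swap argument of [19, 20]. For $t<j$, let $x^{(t)}_{j-1}$ be the point reached after $j-1$ steps when $b_t$ and $b_j$ are exchanged.

Given $b_1,\dots,b_{j-1}$, the index $b_j$ is uniform on the unused indices. Exchanging two targets preserves the law of the sequence. Splitting a sum over $i$ into used and unused indices therefore gives, for any functions $\phi_1,\dots,\phi_n$,
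$$\mathbb E\Big[\frac1n\sum_i\phi_i(x_{j-1})-\phi_{b_j}(x_{j-1})\Big]=\frac1n\sum_{t<j}\mathbb E\big[\phi_{b_j}(x^{(t)}_{j-1})-\phi_{b_j}(x_{j-1})\big].\tag{9}$$

The two paths agree before step $t$, and at steps $t+1,\dots,j-1$ they apply the same nonexpansive maps. Hence
$$\|x^{(t)}_{j-1}-x_{j-1}\|\le\eta\,\|\nabla h_{b_j}(x_{t-1})-\nabla h_{b_t}(x_{t-1})\|.\tag{10}$$
Given $b_1,\dots,b_{t-1}$, the indices $b_j$ and $b_t$ have the same law. The second moment of the right side of (10) is thus at most $4\eta^2G_t$.

Take $\phi_i=h_i$. By (1) and the Cauchy–Schwarz inequality, each expectation on the right of (9) is at most
$$2\eta\sqrt{G_jG_t}+2L\eta^2G_t\le2\eta(G_j+G_t).$$
The sum of $G_j+G_t$ over all pairs $t<j$ is $(m-1)G\le nG/2$. Therefore
$$\sum_j\mathbb E\big[h(x_{j-1})-h_{b_j}(x_{j-1})\big]\le\eta G.\tag{11}$$

Next take $\phi_i=\|\nabla h_i\|^2$. By Minkowski's inequality, each expectation on the right of (9) is at most
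$$\big(\sqrt{G_j}+2\eta L\sqrt{G_t}\big)^2-G_j\le\tfrac14(G_j+G_t).$$
Since $\|\nabla h\|^2\le\frac1n\sum_i\|\nabla h_i\|^2$, we obtain
$$\sum_j\mathbb E\|\nabla h(x_{j-1})\|^2\le\tfrac98G.\tag{12}$$

### A.2 Progress in One Epoch

Let $u=(1-\theta)w+\theta x^*$, $R_j=\|x_j-u\|^2$ and $p_j=x_j-x_{j-1}$. We have
$$h(x_j)\le h(x_{j-1})+\langle\nabla h(x_{j-1}),p_j\rangle+\tfrac L2\|p_j\|^2,$$
$$\langle g_j+v,x_j-u\rangle=\frac{R_{j-1}-R_j-\|p_j\|^2}{2\eta},$$
$$\langle g_j,x_{j-1}-u\rangle\ge h_{b_j}(x_{j-1})-\theta h_{b_j}(x^*)+\frac{1-\theta}{2L}\|g_j\|^2 .$$
The first line is (1). The second follows from $p_j=-\eta(g_j+v)$. The third combines (2) at $y=w$, with weight $1-\theta$, and convexity at $y=x^*$, with weight $\theta$.

Since $\theta\le1/2$ and $\frac1{2\eta}-\frac L2=8L$, the three lines give
$$\begin{aligned}h(x_j)+\langle v,x_j-u\rangle-\theta h_{b_j}(x^*)\le{}&\frac{R_{j-1}-R_j}{2\eta}+h(x_{j-1})-h_{b_j}(x_{j-1})-\frac{\|g_j\|^2}{4L}\\&+\langle\nabla h(x_{j-1})-g_j,p_j\rangle-8L\|p_j\|^2 .\end{aligned}$$
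The last two terms sum to at most $(\|\nabla h(x_{j-1})\|^2+\|g_j\|^2)/(16L)$.

Because $\mathbb E\,h_{b_j}(x^*)=h(x^*)$, the definition of $h$ shows that the left side has expectation $\mathbb E\,\mathcal E(x_j)-(1-\theta)\mathcal E(w)$. Sum over $j$ and apply (11) and (12). The resulting coefficient of $G/L$ is
$$\frac1{17}-\frac14+\frac1{16}\cdot\frac{17}8<-\frac1{20}.$$
Dividing by $m$ and using the convexity of $f$, we find
$$\mathbb E\Big[\mathcal E(\bar x)+\frac{R_m}{2\eta m}\Big]+\frac G{20Lm}\le(1-\theta)\mathcal E(w)+\frac{R_0}{2\eta m}.$$

Finally, $x_0-u=\theta(z-x^*)$ and $x_m+\xi'-u=\theta(z^+-x^*)$. By (1), the noise $\xi$ raises $\mathbb E\,\mathcal E(\bar x)$ by at most $Ld\tau^2/2$. The noise $\xi'$ raises $\mathbb ER_m/(2\eta m)$ by $d\tau^2/(2\eta m)\le17Ld\tau^2/2$. These two bounds sum to $9Ld\tau^2$. ∎

## Appendix B: Detailed Proof of Theorem 3

Fix $a$ and $w$. Let $u$ be the zero of $F+\lambda(\cdot-a)$, and put $D=\|w-u\|^2$. Each $T_i$ is $\lambda$-strongly monotone and $2L$-Lipschitz. Since
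$$\eta\lambda=\frac1{16m},\qquad\eta^2L^2=\frac1{256m},$$
each map $x\mapsto x-\eta T_i(x)$ is nonexpansive.

**The reference path.** Put $r_i=F_i(u)-F_i(w)-F(u)+F(w)$. These vectors have mean zero and mean square at most $L^2D$. The reference path starts at $x_0=w$ and obeys
$$x_j-u=x_{j-1}-u-\eta\big(T_{b_j}(x_{j-1})-T_{b_j}(u)\big)-\eta\,r_{b_j}.\tag{13}$$

Let $\beta_j=\mathbb E\|x_j-u\|^2$, and suppose inductively that $\beta_0,\dots,\beta_{j-1}\le D$. As in (10), exchanging targets $t<j$ moves $x_{j-1}$ by at most $2\eta L\|x_{t-1}-w\|$, because the terms containing $\lambda$ cancel. This displacement has root mean square at most $4\eta L\sqrt D$. Identity (9) with $\phi_i(x)=\langle r_i,x-u\rangle$ then gives
$$-\mathbb E\langle r_{b_j},x_{j-1}-u\rangle\le\frac mn\cdot L\sqrt D\cdot4\eta L\sqrt D\le2\eta L^2D .$$
Squaring (13), we obtain
$$\beta_j\le(1-2\eta\lambda+8\eta^2L^2)\beta_{j-1}+6\eta^2L^2D=\Big(1-\frac3{32m}\Big)\beta_{j-1}+\frac3{32m}\cdot\frac D4 .$$
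Thus $\beta_j\le D$, which completes the induction, and
$$\beta_m\le\Big(\frac14+\frac34e^{-3/32}\Big)D\le\frac{15}{16}D.\tag{14}$$

**The replay.** Recursion (6) and the identity $\mathbb E\langle e^q_{j-1},\zeta^q_j\rangle=0$ hold as before, with $T_i$ in place of $\nabla f_i$. The terms containing $\lambda$ cancel in $\zeta^q_j$, so $\|\zeta^q_j\|\le2L\|e^{q-1}_{j-1}\|$. Squaring (6) gives
$$\mathbb E\|e^q_j\|^2\le\Big(1-\frac3{32m}\Big)\mathbb E\|e^q_{j-1}\|^2+\frac1{32m}\,\mathbb E\|e^{q-1}_{j-1}\|^2 .$$
Each sweep therefore divides $\max_j\mathbb E\|e^q_j\|^2$ by at least $32$. Since $\mathbb E\|e^0_j\|^2=\mathbb E\|w-x_j\|^2\le4D$,
$$\mathbb E\|y^Q_m-x_m\|^2\le4\cdot32^{-Q}D.\tag{15}$$

**The ideal run.** Strong monotonicity and $F(u)=\lambda(a-u)$ give $\lambda\langle a-u,u-x^*\rangle\ge\mu\|u-x^*\|^2$. Consequently,
$$\|u-x^*\|\le(1-\gamma)\|a-x^*\|,\qquad\|a-u\|\le\|a-x^*\| .$$

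Suppose that stage $s$ starts with $\mathbb E\|a-x^*\|^2\le\rho_s^2$, as it does for $s=0$. Let $D_k$ be the value of $\mathbb E\|w-u\|^2$ after $k$ epochs of the stage. Then $D_0\le\rho_s^2$, and (14) gives $D_k\le\frac{15}{16}D_{k-1}+d\tau_s^2$. Hence $D_k\le\rho_s^2$ for all $k$, and
$$D_K\le e^{-K/16}\rho_s^2+16d\tau_s^2\le\gamma^2\rho_s^2/4 .$$
By Minkowski's inequality, the stage ends at root mean square distance at most $(1-\gamma)\rho_s+\gamma\rho_s/2=\rho_{s+1}$ from $x^*$. Since $\rho_S^2\le e^{-\gamma S}R^2\le\varepsilon\delta/2$, the ideal run fails with probability at most $\delta/2$.

**The real run.** The proof of Lemma 3 applies unchanged to Algorithm 3. By (15), $\mathbb EZ_t\le4\cdot32^{-Q}\rho_s^2$ for every epoch of stage $s$. Therefore
$$\sum_t\frac{\mathbb EZ_t}{4\tau_{(t)}^2}\le\frac{128\,dKS}{\gamma^2}\,32^{-Q}\le\frac{\delta^2}4,$$
and the real run fails with probability at most $\delta$. The step count follows from $1/\gamma=1+\kappa/\sqrt m$. ∎
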